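# Stochastic Learning Rates with Memory: An Exact Convergence Condition and Optimal Rates in the Unknown-Horizon Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, stochastic gradient descent (SGD) with a random learning rate is studied on smooth objectives satisfying the Polyak–Łojasiewicz (PL) inequality. A single condition is shown to be necessary and sufficient for convergence in expectation. It applies to all learning rates in the usual stability range that are drawn independently of the data, whatever their memory. A resetting scheme with a constant step size is then shown to attain $\mathbb E\|\nabla f(\theta_t)\|=O(t^{-1/2})$ without knowledge of the PL constant, the noise level or the horizon. No deterministic or memoryless learning rate has this property. The size of the advantage is determined by matching upper and lower bounds.

## 1 Introduction

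Training a machine learning model amounts to minimizing an average loss $f(\theta)$ over parameters $\theta\in\mathbb R^d$. The gradient of $f$ is usually estimated from i.i.d. samples $\xi_t$, which leads to SGD [2]:

$$\theta_{t+1}=\theta_t-a_t\,g(\theta_t,\xi_t),\qquad \mathbb E_\xi[g(\theta,\xi)]=\nabla f(\theta).\tag{1}$$

Mamalis, Stipanović and Voulgaris [1] proposed the learning rate $a_t=\eta_tu_t$, where $\eta_t$ is a deterministic step size and $u_t=v_1\cdots v_t$ is a product of stochastic factors. Their main theorem asserts that, for i.i.d. factors, the gap $e_t=f(\theta_{t+1})-f_{\min}$ vanishes in expectation even when $\eta_t$ is constant. It gives no rate, and Section 4 shows that its hypotheses force $v_t\equiv1$. Two questions therefore remain: which stochastic learning rates converge, and can they outperform all deterministic ones?

Theorem 1 answers the first question. Theorems 2–4 answer the second, as summarized below. Here $\|Y\|_p=(\mathbb E Y^p)^{1/p}$ with $0<p\le1$. The case $p=1/2$ corresponds to the expected gradient norm.

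| | Deterministic or memoryless | Stochastic with memory |
|---|---|---|
| $\Vert e_t\Vert_p=O(1/t)$ for every PL constant | impossible | possible iff $p<1$ |
| Best exponent $r$ in $\Vert e_t\Vert_p=O(t^{-r})$, given a noiseless rate $e^{-\Omega(t^{1-\alpha})}$ | $\alpha$ | $\min\{1,\alpha/p\}$ |
| Loss against tuned SGD when the condition number lies in $[1,K]$ | $\Theta(K)$ | $\Theta(K^p)$ |

The first two rows are achieved by the following scheme, which draws only one random number.

> **Algorithm 1 (randomly resetting SGD).** Input: $\theta_1$, step size $\eta$, and $\alpha\in(0,1)$. Draw $U$ uniformly from $[0,1)$. For $t=1,2,\dots$:
> 1. Let $\tau_t$ be the unique number of the form $2^{U+k}$, $k\in\mathbb Z$, in $[t/2,t)$.
> 2. Set $u_t=\big(1+\frac{\alpha}{1-\alpha}\tau_t\,(t/\tau_t-1)^{1/\alpha}\big)^{-1}$.
> 3. Apply (1) with $a_t=\eta u_t$.

Classical convergence results require vanishing learning rates, whether deterministic [2, 4, 6] or random [3]. When the PL constant $c$ is known, SGD has expected gap $O(LM/(c^2t))$, where $L$ is the smoothness constant and $M$ the noise level [5, 7]. This order is minimax optimal [9], but schedules of order $1/t$ are sensitive to a misjudged $c$ [10]. The closest earlier work is that of Li, Zhuang and Orabona [7]; see also [8]. Their exponential step sizes adapt to $c$ and $M$ at the cost of a factor $\log^2T$, at a horizon $T$ fixed in advance. Obstacles for deterministic schedules without a known horizon appear in [11, 12]. Gains from random steps in noiseless convex problems appear in [13, 14].

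Several ideas used here are borrowed. Annealing to gain adaptivity is from [7], and restarts with doubling periods are from [15]. A randomly shifted geometric grid is a classical device in search problems [16]. Rare large gradient errors are standard in lower bounds [17].

Section 2 gives the convergence condition and Section 3 the rates. Section 4 discusses the stochastic factors, and Section 5 concludes. The Appendix proves two lemmas used in the lower bounds.

## 2 Stochastic Optimization Setting

A *problem* consists of a differentiable $f$ with minimum value $f_{\min}$, an unbiased estimate $g$, and a starting point $\theta_1$. As in [1], for all $\theta,\theta'$,

$$f(\theta)\le f(\theta')+\nabla f(\theta')^T(\theta-\theta')+\tfrac L2\|\theta-\theta'\|^2,\tag{2}$$

$$\|\nabla f(\theta)\|^2\ge2c\,(f(\theta)-f_{\min}),\tag{3}$$

$$\mathbb E_\xi\|g(\theta,\xi)\|^2\le M+M_G\|\nabla f(\theta)\|^2,\tag{4}$$

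where $0<c\le L$, $M\ge0$ and $M_G\ge1$. Inequality (2) implies $\|\nabla f\|^2\le2L(f-f_{\min})$.

A *learning rate* is any nonnegative random sequence $a=(a_t)$ independent of the samples. It is *memoryless* if the $a_t$ are mutually independent, which includes deterministic sequences. Write

$$G_t=\mathbb E[e_t\mid a],\qquad \Delta=G_0,\qquad A_t=\sum_{s=1}^ta_s,\qquad \bar a=\frac1{LM_G}.$$

Let $\sigma_t(\varepsilon)$ be the last $s\le t$ with $a_s>\varepsilon$, or $0$ if there is none. Define

$$D_t(\varepsilon)=A_t-A_{\sigma_t(\varepsilon)},\qquad \Gamma=\prod_{t\ge1}\max\{1,\,2(a_t/\bar a)^2-1\}.$$

Thus $D_t(\varepsilon)$ is the learning rate accumulated since the last step larger than $\varepsilon$.

**Theorem 1.** *Fix $c,L,M_G$ and $M>0$. Assume $\mathbb E\Gamma<\infty$, which holds in particular if $a_t\le\bar a$ for all $t$. Then $\mathbb E e_t\to0$ on every problem with these constants if and only if*

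$$D_t(\varepsilon)\to\infty\ \text{ in probability, for every }\varepsilon>0.\tag{5}$$

*Necessity holds without the assumption on $\Gamma$.*

No monotonicity, independence across time or product form is assumed, and unbounded learning rates are allowed. For deterministic sequences, (5) reduces to the familiar conditions $a_t\to0$ and $\sum a_t=\infty$. For random sequences it is strictly weaker than their almost sure version: the schemes of Section 3 satisfy (5), although $\limsup a_t=\eta$ on every realization.

*Proof.* Put $z_t=a_t/\bar a$, $q=c\bar a\le1$ and $B=\max\{\Delta,LM\bar a/(2c)\}$. From (1), (2) and (4),

$$\mathbb E[e_t\mid\theta_t,a]\le e_{t-1}-a_t(1-z_t/2)\|\nabla f(\theta_t)\|^2+\tfrac{LM}2a_t^2 .$$

Use (3) if $z_t\le2$, and $\|\nabla f\|^2\le2L(f-f_{\min})$ otherwise. This gives

$$G_t\le\chi(z_t)G_{t-1}+Bqz_t^2,\qquad 
\chi(z)=\begin{cases}1-qz(2-z),&z\le2,\\(z-1)^2,&z>2,\end{cases}$$

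with $\chi\ge0$. For $z\le2$ one has $\chi(z)+qz^2=1+2qz(z-1)$. For $z>2$ this quantity is at most $2z^2-2z+1$. In both cases it is at most $\max\{1,2z^2-1\}$. By induction, $G_t$ is at most $B$ times the $t$-th partial product of $\Gamma$, so $G_t\le B\Gamma$.

When $a_t\le\bar a$, the first display also gives the standard recursion

$$G_t\le(1-ca_t)G_{t-1}+\tfrac{LM}2a_t^2.\tag{6}$$

Let $\varepsilon\le\bar a$. Unrolling (6) from $\sigma_t(\varepsilon)$ to $t$, and using $a_s^2\le\varepsilon a_s$, yields

$$G_t\le B\Gamma e^{-cD_t(\varepsilon)}+\frac{LM\varepsilon}{2c}.$$

Under (5), dominated convergence gives $\limsup\mathbb EG_t\le LM\varepsilon/(2c)$. Letting $\varepsilon\to0$ proves sufficiency.

For necessity, take $f(\theta)=c\theta^2/2$, $g=c\theta+\xi$ with $\xi\sim\mathcal N(0,M)$, and $\theta_1=1$. Then

$$G_t=(1-ca_t)^2G_{t-1}+\tfrac{cM}2a_t^2.\tag{7}$$

Hence $G_{\sigma_t(\varepsilon)}\ge\frac c2\min\{1,M\varepsilon^2\}$. Since $1-x\ge e^{-2x}$ on $[0,\frac12]$, for $\varepsilon\le1/(2c)$ it follows that

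$$G_t\ge\tfrac c2\min\{1,M\varepsilon^2\}\,e^{-4cD_t(\varepsilon)}.$$

So $\mathbb EG_t\to0$ implies (5) for small $\varepsilon$. This suffices, because $D_t(\varepsilon)$ is nondecreasing in $\varepsilon$. ∎

Large steps may thus recur forever, provided that any given late iteration is unlikely to follow one closely.

## 3 Unknown-Horizon Setting

In this section, one learning rate must serve all $t$, $c$, $M$ and $\Delta$.

A *profile* of order $b>1$ is a function $H:[1,\infty)\to(0,\infty)$ such that $H(x)/x$ is nondecreasing and $H(x)/x^b$ is nonincreasing. It is locally Lipschitz, with $H'/H\le b/x$ almost everywhere. Put

$$\Lambda(x)=\int_x^\infty\frac{dz}{H(z)},\qquad I_p=\int_1^\infty H(x)^{p-1}dx.$$

The profile is *normalized* if $\Lambda(1)=1$. With $\tau_t$ as in Algorithm 1, a normalized profile defines

$$X_t=\Lambda^{-1}(t/\tau_t-1),\qquad a_t=\frac{\eta}{1+\tau_t/H(X_t)}.\tag{8}$$

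Algorithm 1 is the case $H(x)=x^b/(b-1)$ with $b=1/(1-\alpha)$. Since $\log_2(t/\tau_t)$ is uniform on $(0,1]$,

$$\mathbb P(X_t\ge x)=\log_2(1+\Lambda(x)).$$

The law of $X_t$ therefore does not depend on $t$, and its density is at most $3/(2H)$.

**Theorem 2.** *Let $0<\eta\le\bar a$ and $\kappa=1/(c\eta)$. On every problem, the learning rate (8) satisfies, for all $t\ge H(1)$,*

$$G_t\le2\Delta\exp\Big(-\frac{H^{-1}(t)}{8b\kappa}\Big)+\frac{LM\eta}{c}\min\Big\{1,\frac{2H(\max\{X_t,2b\kappa\})}{t}\Big\}.\tag{9}$$

*Consequently $\mathbb Ee_t\to0$, and $te_t$ is bounded in probability. If $0<p<1$ and $I_p<\infty$, then*

$$\mathbb Ee_t^p\le\mathbb EG_t^p\le\Big(2\Delta e^{-H^{-1}(t)/(8b\kappa)}\Big)^p+\Big(\frac{2LM}{c^2t}\Big)^p\Big[\Big(\frac{(2b)^bH(\kappa)}\kappa\Big)^p+\frac32I_p\Big].\tag{10}$$

This gives the zero limiting gap with a constant step size that was sought in [1], together with a rate. Since $H^{-1}(t)\ge(t/H(1))^{1/b}$, the first term decays faster than any power of $t$. For Algorithm 1, $I_p$ is finite when $p<\alpha$. Hence every $\alpha>1/2$ gives $\mathbb E\|\nabla f(\theta_t)\|=O(t^{-1/2})$.

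*Proof.* Define $m_0=0$ and $m_t=\max\{a_t,(1-ca_t/2)m_{t-1}\}$, so that $m_t\le\eta$. With $W_s=\prod_{j=s+1}^t(1-ca_j/2)$, one has $a_sW_s\le m_t$, and $\sum_{s\le t}a_sW_s\le2/c$ by telescoping. Unrolling (6) and using $1-ca\le(1-ca/2)^2$ gives

$$G_t\le\Delta\prod_{s\le t}(1-ca_s)+\frac{LM}c\,m_t.\tag{11}$$

To bound $m_t$, fix $\tau=\tau_t$. Let $\psi(s)=1/H(\Lambda^{-1}(s))$ on $(0,1]$, and $\psi(s)=0$ for $s\le0$. For real $r\le2\tau$, set

$$N(r)=\frac{1+\tau\psi(r/\tau-1)}{\eta}.$$

This function is continuous and nondecreasing, and $a_j=1/N(j)$ for integers $j\in(\tau,2\tau]$. At $s=\Lambda(x)$, almost everywhere, $\psi'(s)=H'(x)/H(x)\le b/x$. Thus $N$ is $c/2$-Lipschitz up to $r_*=\tau(1+\Lambda(2b\kappa))$.

It follows by induction that $m_j\le1/N(j)$ for $\lfloor\tau\rfloor\le j\le\lfloor r_*\rfloor$. The base case is $m_j\le\eta$, and the inductive step is

$$\frac{1-ca_j/2}{N(j-1)}=\frac{N(j)-c/2}{N(j)N(j-1)}\le\frac1{N(j)}.\tag{12}$$

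If $t\le r_*$, this gives $m_t\le\eta H(X_t)/\tau$. If $t>r_*$, monotonicity of $N$ and $c/2\le1/\eta$ give

$$m_t\le\frac1{N(\lfloor r_*\rfloor)}\le\frac1{N(r_*)-c/2}\le\frac{\eta H(2b\kappa)}\tau.$$

Since $\tau\ge t/2$, the second term of (9) follows.

For the first term, let $x=H^{-1}(t)$ and $\tau'=\tau/2\ge t/4$. The bound $H(z)\le t(z/x)^b$ for $z\ge x$ gives $\Lambda(x)\ge x/(bt)$. Every integer $j\in(\tau',\tau'+\tau'\Lambda(x)]$ satisfies $j<t$, $\tau_j=\tau'$ and $H(X_j)\ge t$, so $a_j\ge\eta/2$. There are at least $x/(4b)-1$ such integers. Hence $cA_t\ge x/(8b\kappa)-\frac12$, which proves (9).

The law of $X_t$ is fixed, so (9) gives $\mathbb EG_t\to0$ by dominated convergence. It also shows that $tG_t$ is bounded in probability, and Markov's inequality given $a$ transfers this to $te_t$. Finally, (10) follows from Jensen's inequality, subadditivity of $y\mapsto y^p$, and the bounds $\kappa\ge1$, $H(2b\kappa)\le(2b)^bH(\kappa)$ and $\mathbb EH(X_t)^p\le\frac32I_p$. ∎

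The next two theorems show that these rates are optimal and require memory. For the rest of the section, $L=M_G=\eta=1$, so that $\kappa=1/c$. Positive constants $c_p,C_p$ depend only on $p$.

For $0<\mu\le1$, let $\mathcal T_\mu$ be the problem with $f=\mu\theta^2/2$, $g=\mu\theta+\xi$, $\xi\sim\mathcal N(0,1)$ and $\theta_1=1$. On it $G_t=\mu Q_t^\mu/2$, where

$$Q_0^\mu=1,\qquad Q_t^\mu=(1-\mu a_t)^2Q_{t-1}^\mu+a_t^2 .$$

Write $Q_t=Q_t^1$ and $\tilde A_t=\sum_{s\le t}\min\{a_s,1\}$. The following lemmas are proved in the Appendix.

**Lemma 1.** *The following hold for every learning rate.*

*(a) $Q_t\ge1/(t+1)$, and $Q_t^\mu\ge e^{-4\mu\tilde A_t}$ for $\mu\le\frac12$. On every $\mathcal T_\mu$, $\mathbb Ee_t^p\ge\mathbb EG_t^p/24$ for $0<p\le1$.*

*(b) For $0<\rho\le1$,*

$$\sum_{s=1}^t\min\{a_s,\rho\}\le\log3+6\sum_{s=0}^{t-1}\min\{Q_s,\rho\}.$$

*(c) Suppose the learning rate is memoryless. If $\rho_s>0$ is nonincreasing and $\mathbb P(Q_s\le\rho_s)\ge\frac12$ for all large $s$, then $\mathbb E\tilde A_t\le10\sum_{s<t}\rho_s+O(1)$.*

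**Lemma 2.** *For each $c\le1/4$ there is a problem with $M=1$, $d\le2$ and a 1-Lipschitz gradient such that, for all $t$ and all learning rates bounded by $1$,*

$$G_t\ge10^{-6}\Big[e^{-4cA_t}+\sum_{s\le t}a_s^2e^{-4c(A_t-A_s)}\Big].$$

The first optimality result compares learning rates that are equally fast when $M=0$.

**Theorem 3.** *Let $0<\alpha<1$ and $0<p\le1$. Consider the learning rates, of any size, for which $\mathbb Ee_t\le\exp(-\Omega(t^{1-\alpha}))$ on every problem with $M=0$. Let $r^*$ be the supremum of the $r$ for which one of them has $\|e_t\|_p=O(t^{-r})$ on every problem. Then*

$$r^*=\min\{1,\alpha/p\}.$$

*If only memoryless learning rates are allowed, then $r^*=\alpha$. The implied constants may depend on the problem.*

For $\alpha$ slightly above $1/2$, Algorithm 1 has expected gradient norm $O(t^{-1/2})$. Deterministic and memoryless competitors cannot improve on the exponent in $t^{-\alpha/2}$, which is close to $t^{-1/4}$.

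*Proof.* For Algorithm 1, $H^{-1}(t)=\Theta(t^{1-\alpha})$ and $\mathbb P(H(X_t)\ge h)=O(h^{-\alpha})$. Thus (9) gives the required rate when $M=0$. Integrating the tail gives $\mathbb EG_t^p=O(t^{-\min\{p,\alpha\}})$, with an extra factor $\log t$ only if $p=\alpha$.

For the deterministic choice $a_t=t^{-\alpha}$, one has $A_t\ge t^{1-\alpha}$, and the increments of $1/a_t$ are eventually below $c/2$. The calculation (12) gives $m_t=O(a_t)$, so (11) gives exponent $\alpha$.

Conversely, suppose $\|e_t\|_p=O(t^{-r})$ on $\mathcal T_1$. Lemma 1(a) gives $\|Q_t\|_p=O(t^{-r})$ and $r\le1$. Two cases must be excluded.

- If $rp>\alpha$, apply Lemma 1(b) with $\rho=1$, using $\min\{Q_s,1\}\le Q_s^p$.
- If the learning rate is memoryless and $r>\alpha$, apply Markov's inequality and Lemma 1(c) with $\rho_s=C(s+1)^{-r}$.

In both cases $\mathbb E\tilde A_t=o(t^{1-\alpha})$.

Let $\log^-x=\max\{0,-\log x\}$. The integral $\int_0^a\log^-|1-x|\,dx$ is at most $a^2$ for $a\le1$, and at most $2$ for all $a$. Therefore

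$$Y_t(\mu)=\sum_{s\le t}\mathbb E\log^-|1-\mu a_s|\quad\text{satisfies}\quad\int_0^1Y_t(\mu)\,d\mu\le2\,\mathbb E\tilde A_t.$$

By Fatou's lemma, $\liminf Y_t(\mu)/t^{1-\alpha}=0$ for some $\mu\in(0,1)$. On the noiseless version of $\mathcal T_\mu$, Jensen's inequality gives $\mathbb Ee_t\ge\frac\mu2e^{-2Y_t(\mu)}$. This contradicts the assumed rate for $M=0$. ∎

The second optimality result concerns the condition number. Tuned SGD has gap of order $M\kappa^2/t$, so the *loss* of a learning rate is defined as

$$\Pi_p(\kappa)=\sup\ \limsup_{t\to\infty}\frac{t\,\|G_t\|_p}{M\kappa^2},$$

where the supremum is over problems with $c=1/\kappa$ and $M>0$. For a deterministic schedule, $\|G_t\|_p$ is simply the expected gap.

**Theorem 4.** *Let $0<p\le1$ and $K\ge4$.*

*(a) Let $p<1$ and let $H$ be a profile. Some learning rate bounded by $1$ satisfies $\Pi_p(\kappa)=O(H(\kappa)/\kappa)$ uniformly over $\kappa\ge1$ if and only if $I_p<\infty$.*

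*(b) The infimum of $\sup_{\kappa\le K}\Pi_p(\kappa)$ over learning rates bounded by $1$ is $\Theta_p(K^p)$. Over memoryless learning rates of any size it is $\Theta_p(K)$.*

*(c) If the learning rate is memoryless, or if $p=1$, then $\|e_t\|_p=O(1/t)$ fails on some $\mathcal T_\mu$.*

By (a), a loss $O(\kappa^\beta)$ with $\beta\ge0$ is attainable exactly when $\beta>p/(1-p)$. By (c), the restriction $p<1$ in (10) cannot be removed by any choice of learning rate.

*Proof.* **Upper bounds.** If $I_p<\infty$, then $\Lambda(1)<\infty$. Normalizing $H$ and applying (10) proves sufficiency in (a).

For (b) with $p<1$, take $b=2/(1-p)$ and

$$H(x)=\begin{cases}\min\{x^b,K^px\},&x\le K,\\K^{1+p}(x/K)^b,&x\ge K.\end{cases}$$

This is a profile of order $b$, and

$$\frac1{b-1}\le\Lambda(1)\le\frac2{b-1}+\frac{\log K}{K^p},\qquad I_p\le\Big(2+\frac1p\Big)K^{p^2}.$$

Normalization thus changes $H$ by a factor $\Theta_p(1)$. Then (10) gives $\Pi_p(\kappa)\le C_pK^p$ for $\kappa\le K$.

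For the remaining upper bounds, take $a_t=1/(1+t/(2K))$, with $a_0=1$. If $c\ge1/K$, then $1-ca_t/2\le a_t/a_{t-1}$. So (11) gives $G_t\le\Delta a_t^2+M\kappa a_t$, and $\Pi_p(\kappa)\le2K$.

**Lower bounds without memory, or for $p=1$.** Suppose $\|G_t\|_p\le\pi/t$ on $\mathcal T_1$ for large $t$. Use Lemma 1(c) with Markov's inequality in the memoryless case, and Lemma 1(b) when $p=1$. Either gives

$$\mathbb E\tilde A_t\le C_p\pi\log t+O(1).$$

By Lemma 1(a) and Jensen's inequality, $\|Q_t^{1/K}\|_p=\Omega(t^{-4C_p\pi/K})$. A rate $O(1/t)$ on $\mathcal T_{1/K}$ therefore requires $\pi\ge K/(4C_p)$. This proves the corresponding parts of (b). Since $K$ can be arbitrarily large, and $\|e_t\|_p$ and $\|G_t\|_p$ are comparable on these problems, it also proves (c).

**Lower bounds with memory, for $p<1$.** Let $a_t\le1$, and take finite numbers $\pi_k>\Pi_p(4^k)$ for $0\le k\le n$. Lemma 1(a) gives $\pi_0\ge\frac12$. It will be shown that

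$$\sum_{k=1}^n4^{kp}\pi_k^{p-1}\le C_p\pi_0^p,\tag{13}$$

by estimating $\mathbb E\sum_{s\le t}a_s^p$ from both sides.

For the upper estimate, note that

$$\frac1p\sum_{s\le t}a_s^p\le\int_0^1\rho^{p-2}\sum_{s\le t}\min\{a_s,\rho\}\,d\rho.$$

Bound the inner sum by $t\rho$ for $\rho\le1/t$, and by Lemma 1(b) otherwise. Since $\int_0^\infty\rho^{p-2}\min\{Q,\rho\}\,d\rho=Q^p/(p(1-p))$, this gives

$$\sum_{s\le t}a_s^p\le C_p\Big(t^{1-p}+\sum_{s<t}Q_s^p\Big).$$

Here $Q_s\le1$ always, and $\mathbb EQ_s^p\le(2\pi_0/s)^p$ for large $s$. Hence, for large $t$,

$$\mathbb E\sum_{s\le t}a_s^p\le C_p\pi_0^p\,t^{1-p}.\tag{14}$$

For the lower estimate, fix $1\le k\le n$, put $\kappa=4^k$, and use the problem of Lemma 2 with $c=1/\kappa$. For large $t$, Markov's inequality shows that $G_t\le2^{1/p}\pi_k\kappa^2/t$ with probability at least $\frac12$. Define

$$J_k=\{1\le s\le t:\ \kappa/4\le A_t-A_s<\kappa\}.$$

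On that event, for large $t$, Lemma 2 forces $A_t\ge\kappa$ and $\sum_{J_k}a_s^2\le C_p\pi_k\kappa^2/t$.

The intervals $[A_t-A_s,A_t-A_{s-1})$ partition $[0,A_t)$ and have length at most $1$. Those with $s\in J_k$ therefore cover $[\kappa/4+1,\kappa)$, so $\sum_{J_k}a_s\ge\kappa/2$. Hölder's inequality gives

$$\sum_{J_k}a_s^p\ge\Big(\sum_{J_k}a_s\Big)^{2-p}\Big(\sum_{J_k}a_s^2\Big)^{p-1}\ge c_p\,4^{kp}\pi_k^{p-1}t^{1-p}.$$

The sets $J_k$ are disjoint. Taking expectations, summing over $k$ and comparing with (14) proves (13).

For necessity in (a), take $\pi_k=CH(4^k)/4^k$ and let $n\to\infty$. Then $\sum_k4^kH(4^k)^{p-1}<\infty$, so $I_p<\infty$ by monotonicity of $H$.

For (b), choose $n$ with $K/4<4^n\le K$, and take all $\pi_k$ equal to some $\pi>\sup_{\kappa\le K}\Pi_p(\kappa)$. The last term of (13) gives $\pi\ge c_pK^p$. ∎

In summary, randomness with memory gives a polynomial advantage for every moment $p<1$, and the advantage disappears at $p=1$.

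## 4 Discussion on the Stochasticity Factor

Consider $a_t=\eta_tv_1\cdots v_t$, where the factors are positive, i.i.d., nonconstant and of finite variance. No deterministic sequence $\eta_t$ makes this scheme converge in expectation on all problems. Indeed, by (7), convergence requires $\eta_t^2(\mathbb Ev^2)^t\to0$. Then

$$\mathbb Ea_t=O\Big(\big(\mathbb Ev/\sqrt{\mathbb Ev^2}\big)^t\Big)$$

is summable. So $\sum a_t<\infty$ almost surely, and (5) fails.

The hypotheses of [1, Theorem 1] in fact exclude such factors. They include bounded $\eta_t$, $\mathbb Ev\le1$, $\sum\mathbb Ea_t=\infty$ and $\sum\operatorname{Var}a_t<\infty$. The first three force $\mathbb Ev=1$ and $\sum\eta_t=\infty$. The last then reads

$$\sum_t\eta_t^2\big[(1+\operatorname{Var}v)^t-1\big]<\infty,$$

which forces $\operatorname{Var}v=0$. In this remaining case, with $M>0$, Theorem 1 shows that the asserted convergence holds exactly when $\eta_t\to0$. The constant-step assertion of [1] therefore does not hold as stated.

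Independent factors do work if they concentrate over time. Suppose that $\mathbb E\log v_t=-\alpha/t$ with $0<\alpha<1$, and that $\sum_{t\ge2}\operatorname{Var}(\log v_t)/\log^2t<\infty$. Kolmogorov's strong law gives $u_t=t^{-\alpha+o(1)}$ almost surely. Hence $a_t=\min\{\bar a,\eta u_t\}$ satisfies (5) for every constant $\eta>0$.

The factors $v_t=u_t/u_{t-1}$ of Algorithm 1 are instead strongly dependent. They group the large steps into short bursts, which supply the progress needed when $c$ is small. The random shift makes it unlikely that a given iteration falls inside a burst.

## 5 Conclusion and Future Work

An exact condition was obtained for convergence in expectation of SGD with a stochastic learning rate under the PL inequality. A resetting scheme with memory was shown to outperform all deterministic and memoryless learning rates at an unknown horizon, with optimal exponents.

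The separations concern the current iterate and learning rates independent of the samples. They do not cover averaged or stored iterates, or rules that react to observed gradients. The lower bounds with memory in Theorem 4(a) and (b) concern moments of $G_t$ and steps bounded by $1/L$. Extending them to moments of $e_t$, and extending Theorem 1 to gradient-dependent rules, are left open.

## A Appendix

### A.1 Quadratic Problems and Memoryless Learning Rates

*Proof of Lemma 1.* Minimizing over $a_t$ gives

$$Q_t\ge\frac{Q_{t-1}}{1+Q_{t-1}},\tag{15}$$

so $Q_t\ge1/(t+1)$. The bound on $Q_t^\mu$ follows by induction. If $a_t\le1$, then $(1-\mu a_t)^2\ge e^{-4\mu a_t}$, and otherwise $Q_t^\mu\ge1$.

Given $a$, the iterate $\theta_{t+1}$ is Gaussian, so $\mathbb E[e_t^2\mid a]\le3G_t^2$. The Paley–Zygmund inequality gives $\mathbb P(e_t\ge G_t/2\mid a)\ge1/12$. This proves (a).

For a positive nonincreasing sequence $\rho_s$, let $Z_s=\log\min\{Q_s/\rho_s,3\}$. It is claimed that

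$$Z_s-Z_{s-1}\ge\min\{a_s,1\}\mathbf 1\{Q_{s-1}\le\rho_{s-1}\}-5\min\{Q_{s-1},\rho_{s-1}\}.\tag{16}$$

Write $Q=Q_{s-1}$ and $\rho=\rho_{s-1}$, and note that $Z_s\ge\log\min\{Q_s/\rho,3\}$. There are three cases.

- If $Q\le\rho$ and $a_s\ge4Q$, then $Q_s/Q\ge1+2a_s$. The increment is at least $\log(1+2\min\{a_s,1\})\ge\min\{a_s,1\}$.
- If $Q\le\rho$ and $a_s<4Q$, then (15) shows that the increment is at least $-Q\ge a_s-5Q$.
- If $Q>\rho$, put $Q'=\min\{Q,3\rho\}$. By (15), $Q_s\ge Q'/(1+Q')$, so the increment is at least $-3\rho$.

This proves (16).

For (b), take $\rho_s=\rho\le1$ and sum (16). Use $Z_0\ge0$, $Z_t\le\log3$ and

$$\min\{a_s,\rho\}\le\min\{a_s,1\}\mathbf 1\{Q_{s-1}\le\rho\}+\min\{Q_{s-1},\rho\}.$$

For (c), sum (16) and take expectations. Without memory, $a_s$ is independent of $Q_{s-1}$. The first term on the right of (16) then has mean at least $\frac12\mathbb E\min\{a_s,1\}$ for all large $s$, which gives the result. ∎

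### A.2 One Hard Problem for All Learning Rates

*Proof of Lemma 2.* Condition on $a$ and put $P_t=\prod_{s\le t}(1-ca_s)$. Since $1-ca_s\ge e^{-2ca_s}$, it suffices to prove

$$G_t\ge10^{-6}P_t^2\Big[1+\sum_{s\le t}\frac{a_s^2}{P_s^2}\Big].\tag{17}$$

For $c>1/10$, the problem $\mathcal T_c$ satisfies (17). Assume $c\le1/10$, and put $\nu=(40c)^{-1/2}\ge\frac12$.

**The objective.** Let $S$ be an even staircase function, equal to $1$ on $[0,3]$ and to $2^k$ on $[2\cdot2^k,3\cdot2^k]$ for $k\ge1$. On each $[3\cdot2^k,4\cdot2^k]$, $k\ge0$, join consecutive levels by two parabolic arcs with second derivatives $\pm4/2^k$. Then $S$ is $C^1$, $|S'|\le2$, and $|SS''|\le8$ almost everywhere.

For $y>0$, define

$$r=\sqrt{x_+^2+y^2},\qquad h=x+r,\qquad F(x,y)=\tfrac c2h_+^2 .$$

Let $f(x,w)=F(x,\nu S(w))$ and $\theta_1=(0,0)$. Then $f_{\min}=0$ and $\Delta=1/80$. Since $\partial_xh\ge1$, inequality (3) holds.

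Moreover, $\|\nabla h\|\le2$, $h_+\le2r$, and $\|\nabla^2h\|\le1/r$ for $x\ne0$. Hence $|\partial_yF|\le2cy$, and $\|\nabla^2F\|\le6c$ off the lines $x=0$ and $x=-y$. The gradient of $f$ is locally Lipschitz, and almost everywhere

$$\|\nabla^2f\|\le6c(2\nu)^2+16c\nu^2=1.$$

So $\nabla f$ is 1-Lipschitz.

On a flat part of $S$ with $-\nu S(w)<x\le0$, one has $h=x+\nu S(w)$ and $\nabla f=(ch,0)$. An exact gradient step stays in this region and multiplies $h$ by $1-ca_s$.

**The noise.** Outside the strip $\{-\nu<x\le0,\ |w|\le3\}$, let $g=\nabla f$. Inside it, put

$$\lambda=\frac{36}c(1+x/\nu)^{-3},\qquad g=\nabla f+(0,\zeta),$$

where $\zeta$ is uniform on $[-\lambda,\lambda]$ with probability $3/\lambda^2$, and is zero otherwise. Then $\mathbb E\zeta=0$, $\mathbb E\zeta^2=1$ and $\mathbb E|\zeta|=3/(2\lambda)$.

**Staying in the strip.** Until the iterates leave the strip, $1+x_s/\nu=P_{s-1}$. Let $\zeta_s$ be the noise that sample $\xi_s$ produces at scale $\lambda_s=36/(cP_{s-1}^3)$. These variables are independent. On the event

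$$\mathcal B_s=\Big\{\sum_{j<s}a_j|\zeta_j|\le3\Big\},$$

the iterates $\theta_1,\dots,\theta_s$ all lie in the strip. Telescoping gives $\sum_jca_jP_{j-1}\le1$, so $\mathbb E\sum_ja_j|\zeta_j|\le1/24$. Hence $\mathbb P(\mathcal B_s)\ge\frac12$. In particular, the event $\mathcal B_{t+1}$ contributes at least $P_t^2/160$ to $G_t$.

**Leaving the strip.** Call $s$ *active* if $R:=a_s\lambda_s\ge9$. For an active $s$, let $k\ge1$ be the largest integer with $3\cdot2^k\le2R/3$, so that $2^k>R/9$.

Condition on a past in $\mathcal B_s$ and on $\zeta_s\ne0$. Then $w_{s+1}$ is uniform on an interval of length $2R$ containing $[-2R/3,2R/3]$. It lands on one of the two flat parts of height $2^k$ with probability at least $1/9$. The event $\mathcal E_s$ that $\mathcal B_s$ holds and this landing occurs thus has probability at least $1/(6\lambda_s^2)$.

At the landing point, $h\ge\nu(2^k-1)\ge\nu R/18$, so $f\ge R^2/25920$. All later steps are exact. Therefore $\mathcal E_s$ contributes at least $a_s^2P_t^2/(155520\,P_s^2)$ to $G_t$. Since $\mathcal E_s\subset\mathcal B_s\setminus\mathcal B_{s+1}$, these events, for $s\le t$, are disjoint from each other and from $\mathcal B_{t+1}$.

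Finally, an inactive $s$ has $a_s<cP_{s-1}^3/4$. Since $P_s\ge P_{s-1}/2$,

$$\sum_{s\text{ inactive}}\frac{a_s^2}{P_s^2}\le\sum_sca_sP_{s-1}\le1 .$$

The contribution of $\mathcal B_{t+1}$ therefore covers both the first term and the inactive terms of (17). The events $\mathcal E_s$ cover the active terms. ∎
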